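\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Strong Data Processing\\ Outer Bound for Multiterminal Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Courtade's outer bound for two-encoder source coding couples the rate distortion functions of two finite-alphabet memoryless sources through their strong data processing constants. His proofs rest either on the tensorization of these constants or on the rate distortion region under logarithmic loss. We give a short, self-contained proof that needs neither. Both rates are expanded along the same sequence of source pairs, and the definition of the constant is applied to one randomly chosen pair. The argument yields the stronger, joint form of the bound. It is given for finite reproduction alphabets and extends to distortion functions with compact sublevel sets; an example shows that some such restriction is needed.
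\end{abstract}

\section{Introduction}
The quadratic Gaussian problem illustrates the kind of bound at issue. Let $X$ and $Y$ be jointly Gaussian with unit variances and correlation $\rho\in(-1,1)$, and let them be encoded separately at rates $R_X$ and $R_Y$. Oohama \cite{Oohama} showed that $X$ can be reproduced with mean square error $D_X$ only if
\begin{align}
R_X\ge \frac12\log\frac{1-\rho^2+\rho^2 2^{-2R_Y}}{D_X}. \label{eq:oohama}
\end{align}
By convexity of the exponential, the numerator is at least $2^{-2\rho^2R_Y}$. Hence
\begin{align}
R_X+\rho^2R_Y\ge \frac12\log\frac1{D_X}. \label{eq:linear}
\end{align}
In words, a bit spent on $Y$ saves at most $\rho^2$ bits on $X$.

Courtade \cite{Courtade} extended \eqref{eq:linear} to every pair of finite-alphabet sources, with $\rho^2$ replaced by the constant $s^*(Y;X)$ of Ahlswede and G\'acs \cite{AG}. He gave two proofs, which are the only ones we know of. The shorter one applies a strong data processing inequality to whole blocks, and then invokes the tensorization theorem
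\begin{align}
s^*(Y^n;X^n)=s^*(Y;X). \label{eq:tensor}
\end{align}
That theorem requires an argument of its own; see \cite{AGKN}, \cite[Theorem~3.9]{Raginsky}, or \cite[Proposition~33.11]{PW}. The other proof starts from the rate distortion region under logarithmic loss \cite{CW}.

We show that the bound follows from two chain rule expansions and the definition of $s^*(Y;X)$. The proof uses no contraction inequality for blocks, no induction on the blocklength, and no earlier coding theorem. Reproduction alphabets are taken to be finite. This matters only for a final passage to the limit, which is implicit in \cite{Courtade} and cannot be made without some such assumption.

The individual steps are classical. Our auxiliary variable, a message together with the past of both sources, is the one used to prove the Berger--Tung outer bound \cite{Berger,Tung} (see \cite[Ch.~12]{EGK}). Treating the two rates asymmetrically goes back to the helper problem of Wyner \cite{Wyner} and Ahlswede and K\"orner \cite{AK}. Similar rate inequalities appear for Gaussian sources in \cite[Lemma~8]{RW}, and Beigi and Gohari \cite{BG} relate $s^*$ to the lossless helper problem. The averaging step in our proof is the easy half of \cite[Theorem~4]{AGKN}. What we add is an arrangement of these steps that makes \eqref{eq:tensor} unnecessary.

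The bound is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}, where infinite alphabets are also discussed. Section~\ref{sec:conc} concludes.

\section{Definitions and Main Result}\label{sec:main}
Fix a distribution $P_{XY}$ on $\mathcal X\times\mathcal Y$ whose marginals have full support, and distortion functions $d_x:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ and $d_y:\mathcal Y\times\hat{\mathcal Y}\to[0,\infty)$. All four alphabets are finite, except in Section~\ref{sec:remarks}. The source pairs $Z_i=(X_i,Y_i)$ are i.i.d.\ with law $P_{XY}$, and logarithms are to base $2$.

\begin{definition}\label{def:s}
For a distribution $Q_Y$ on $\mathcal Y$, let $Q_X(x)=\sum_y Q_Y(y)P_{X|Y}(x|y)$. Set
\begin{align}
s^*(Y;X)=\sup_{Q_Y\ne P_Y}\frac{D(Q_X\|P_X)}{D(Q_Y\|P_Y)},
\end{align}
an empty supremum being $0$. Exchanging the roles of the sources defines $s^*(X;Y)$.
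\end{definition}

\begin{definition}\label{def:rd}
The rate distortion function $\RR_X(D_X)$ is the infimum of $I(X;\hat X)$ over all $P_{\hat X|X}$ with $\EE d_x(X,\hat X)\le D_X$. The function $\RR_Y(D_Y)$ is defined in the same way.
\end{definition}

\begin{definition}\label{def:code}
A code of blocklength $n$ and rates $(R_X,R_Y)$ consists of messages $A=f_x(X^n)$ and $B=f_y(Y^n)$, taking at most $2^{nR_X}$ and $2^{nR_Y}$ values respectively, and reproductions $\hat X^n,\hat Y^n$ that are functions of $(A,B)$. The tuple $(R_X,R_Y,D_X,D_Y)$ is achievable if for every $\epsilon>0$ some code of these rates satisfies
\begin{align}
\frac1n\sum_{i=1}^n\EE d_x(X_i,\hat X_i)&\le D_X+\epsilon,\label{eq:dx}\\
\frac1n\sum_{i=1}^n\EE d_y(Y_i,\hat Y_i)&\le D_Y+\epsilon.\label{eq:dy}
\end{align}
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{Courtade}}]\label{thm:main}
For finite source and reproduction alphabets, every achievable $(R_X,R_Y,D_X,D_Y)$ satisfies
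\begin{align}
R_X+s^*(Y;X)R_Y&\ge\RR_X(D_X),\label{eq:main1}\\
R_Y+s^*(X;Y)R_X&\ge\RR_Y(D_Y).\label{eq:main2}
\end{align}
\end{theorem}

Adding the two inequalities gives the sum-rate bound of \cite{Courtade},
\begin{align}
R_X+R_Y\ge\frac{\RR_X(D_X)+\RR_Y(D_Y)}{1+\max\{s^*(X;Y),s^*(Y;X)\}}.
\end{align}

\subsection{Discussion}
A proof through \eqref{eq:tensor} has to compare $I(X^n;B)$ with $I(Y^n;B)$. The chain rule expands the first by conditioning on $X^{i-1}$ and the second by conditioning on $Y^{i-1}$. The work in proving tensorization lies in reconciling these two pasts.

We never make that comparison. Both messages are measured against the single sequence $Z^n$, so there is only one past. Think of a decoder that must reproduce a randomly chosen pair $(X,Y)$ and is shown all earlier pairs for free. The message $B$ then tells it at most $R_Y$ bits about $Y$, and hence at most $s^*(Y;X)R_Y$ bits about $X$. The message $A$ adds at most $R_X$ bits. The next section makes this precise.

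\section{A Proof of Theorem \ref{thm:main}}\label{sec:proof}
We establish the joint form of the bound, in which one test channel serves both inequalities.

\begin{theorem}[{\cite[Theorem~2]{Courtade}}]\label{thm:joint}
For finite source and reproduction alphabets, if $(R_X,R_Y,D_X,D_Y)$ is achievable, then there is a channel $P_{\hat X\hat Y|XY}$ with $\EE d_x(X,\hat X)\le D_X$, $\EE d_y(Y,\hat Y)\le D_Y$, and
\begin{align}
R_X+s^*(Y;X)R_Y&\ge I(X;\hat X,\hat Y),\label{eq:joint1}\\
R_Y+s^*(X;Y)R_X&\ge I(Y;\hat X,\hat Y).\label{eq:joint2}
\end{align}
\end{theorem}

This contains Theorem~\ref{thm:main}, because $I(X;\hat X,\hat Y)\ge I(X;\hat X)\ge\RR_X(D_X)$, and likewise for $Y$.

\subsection{A Single-Letter Proof of Theorem \ref{thm:joint}}
\begin{proof}
Take a code satisfying \eqref{eq:dx} and \eqref{eq:dy}. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of $Z^n$, and put
\begin{align*}
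(X,Y,\hat X,\hat Y)=(X_T,Y_T,\hat X_T,\hat Y_T),\quad V=(B,T,Z^{T-1}).
\end{align*}
The pair $(X,Y)$ has law $P_{XY}$ and is independent of $(T,Z^{T-1})$. The chain rule therefore gives
\begin{align}
nR_X\ge I(Z^n;A|B)&=\sum_{i=1}^n I(Z_i;A|B,Z^{i-1})\notag\\
&=nI(X,Y;A|V),\label{eq:rx}\\
nR_Y\ge I(Z^n;B)&=\sum_{i=1}^n I(Z_i;B|Z^{i-1})\notag\\
&=nI(X,Y;V),\label{eq:ry}
\end{align}
where the independence is used in the last equality.

When $T=i$, the variable $V$ is a function of $(Y^n,X^{i-1})$, and given these, $X_i$ has law $P_{X|Y}(\cdot|Y_i)$. Thus $P_{X|Y,V}=P_{X|Y}$. Taking $Q_Y=P_{Y|V=v}$ in Definition~\ref{def:s} then gives $Q_X=P_{X|V=v}$, so that
\begin{align*}
D(P_{X|V=v}\|P_X)\le s^*(Y;X)\,D(P_{Y|V=v}\|P_Y).
\end{align*}
(Both sides vanish if $Q_Y=P_Y$.) Averaged over $v$, this reads $I(X;V)\le s^*(Y;X)I(Y;V)$. Since $(\hat X,\hat Y)$ is a function of $(A,V)$, we conclude from \eqref{eq:rx} and \eqref{eq:ry} that
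\begin{align}
I(X;\hat X,\hat Y)&\le I(X;A|V)+I(X;V)\label{eq:split}\\
&\le R_X+s^*(Y;X)R_Y.\notag
\end{align}
This is \eqref{eq:joint1}. Replacing $V$ by $(A,T,Z^{T-1})$ and exchanging the sources gives \eqref{eq:joint2} for the same $(X,Y,\hat X,\hat Y)$.

The expected distortions of $(X,Y,\hat X,\hat Y)$ are the left sides of \eqref{eq:dx} and \eqref{eq:dy}. Its law lies in a fixed finite-dimensional simplex, on which mutual information and expected distortion are continuous. Any limit point of these laws as $\epsilon\to0$ therefore supplies the required channel.
\end{proof}

\subsection{Remarks}\label{sec:remarks}
\emph{Comparison with the earlier proof.} Once the results it cites are written out, the shorter proof in \cite{Courtade} contains three chain rule expansions: one for the reproductions and two inside \eqref{eq:tensor}. It also needs the exchange of one past for the other, the passage from two letters to $n$, the averaging of divergences, and the convexity of mutual information in the channel. The proof above keeps only two expansions and the averaging. Convexity is not needed because the time index is part of $V$.

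\emph{Infinite reproduction alphabets.} Keep $\mathcal X$ and $\mathcal Y$ finite. Finiteness of $\hat{\mathcal X}$ and $\hat{\mathcal Y}$ was used only in the last paragraph of the proof. Suppose instead that they are Polish spaces, and that all sublevel sets of $d_x(x,\cdot)$ and $d_y(y,\cdot)$ are compact. This covers squared error on the real line and logarithmic loss, the value $+\infty$ being harmless. By Markov's inequality the laws of $(X,Y,\hat X,\hat Y)$ for $\epsilon\le1$ are tight, so Prokhorov's theorem gives a weak limit point as $\epsilon\to0$. Mutual information is lower semicontinuous under weak convergence \cite{PW}. So are the expected distortions, since $d_x$ and $d_y$ are nonnegative and have closed sublevel sets. Both theorems therefore hold unchanged.

With no assumption on the reproduction alphabets, the proof still gives
\begin{align*}
R_X+s^*(Y;X)R_Y\ge\RR_X(D_X+\epsilon)\quad\text{for all }\epsilon>0.
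\end{align*}
Since $\RR_X$ is convex, this implies \eqref{eq:main1} whenever $D_X$ exceeds the infimum of the possible expected distortions, and similarly for \eqref{eq:main2}. At the infimum itself the bound can fail. Let $X$ be a fair bit, let $d_y\equiv0$, and let $\hat{\mathcal X}=\{0,1,e_1,e_2,\dots\}$, with Hamming distortion on $\{0,1\}$ and $d_x(x,e_k)=1/k$. Constant outputs $e_k$ show that $(0,0,0,0)$ is achievable, whereas $\RR_X(0)=1$. So although \cite{Courtade} explicitly restricts only the source alphabets, some condition on the reproductions has to be understood there as well.

\emph{The Gaussian example.} The relations \eqref{eq:rx}, \eqref{eq:ry}, \eqref{eq:split} and $P_{X|Y,V}=P_{X|Y}$ do not require finite sources. In the setting of the Introduction, the last of them says that $X=\rho Y+N$, with $N$ Gaussian of variance $1-\rho^2$ and independent of $(Y,V)$. The conditional entropy power inequality \cite{EGK} states that $2^{2h(X|V)}\ge\rho^2 2^{2h(Y|V)}+2^{2h(N)}$. With \eqref{eq:ry}, it gives
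\begin{align*}
2^{-2I(X;V)}\ge 1-\rho^2+\rho^2 2^{-2R_Y}.
\end{align*}
Using this in \eqref{eq:split}, along with \eqref{eq:rx} and $I(X;\hat X)\ge\frac12\log\frac1{D_X+\epsilon}$, recovers Oohama's bound \eqref{eq:oohama} as $\epsilon\to0$. Thus the same expansions account for both \eqref{eq:oohama} and the finite-alphabet analogue of \eqref{eq:linear}.

\section{Conclusion}\label{sec:conc}
For finite alphabets, Courtade's outer bound and its joint form follow from the chain rule and the definition of $s^*$. Once both rates are expanded along the sequence of source pairs, contraction is needed for only one pair, and no tensorization theorem is required.

\end{document}
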